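# Optimal oracle complexity of nonconvex constrained stochastic optimization from an infeasible start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under mean-squared smoothness, stochastic penalty methods started at an arbitrary point use $\tilde{\mathcal O}(\epsilon^{-4})$ stochastic gradients, while the lower bound inherited from unconstrained optimization is $\Omega(\epsilon^{-3})$. We close this gap from below. Our results are worst-case over the dimension, for small tolerances and constant success probability, with unit bounds on gradients, smoothness, variance and the initial objective gap.

Without a constraint qualification, consider reducing the Lagrangian gradient to $\epsilon$ and the gradient of the squared constraint violation to $\gamma$, from an initial violation of at most $r\le1$. Let $\bar r=\max\{r,\sqrt\gamma\}$. We prove that $\Theta(\bar r^2\gamma^{-1}\epsilon^{-3})$ stochastic gradients and $\Theta(\bar r^3\gamma^{-2}\epsilon^{-2})$ constraint evaluations are necessary and simultaneously sufficient. Each lower bound holds for all randomized algorithms and any finite budget for the other oracle. The first holds even for bounded objectives, for which $\mathcal O(\epsilon^{-3})$ gradients suffice if the constraints are known. For noisy constraints the second rises to $\Omega(\bar r^4\gamma^{-3}\epsilon^{-3})$.

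Under local LICQ with margin $\mu$, an $\epsilon$-KKT point costs $\Theta(\mu^{-1}\epsilon^{-3})$ stochastic gradients, provided that $\mu\le 1/16$ is at least a fixed power of $\epsilon$. Hence neither the exponent nor the accuracy threshold in the margin-independent bound of Zuo, Wang and Wang can be improved polynomially.

**Keywords:** Nonconvex constrained optimization · Lower bounds · Oracle complexity · Infeasible start · Local LICQ

**MSC codes:** 90C26 · 90C30 · 90C60 · 62L20

## 1 Introduction

We study how many oracle calls are needed for the problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x)=\mathbb E_\xi[F(x;\xi)]\\
\text{s.t.}\quad & c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I,
\end{aligned}\tag{1}
$$

where all functions are smooth and may be nonconvex. Write $v(x)=(c_{\mathcal E}(x),[c_{\mathcal I}(x)]_+)$ for the constraint violation. A feasible point may be out of reach, so a standard goal is to make both $\nabla f(x)+\nabla c(x)\lambda$ and $\nabla c(x)v(x)$ small. A constraint qualification then turns such a point into an approximate KKT point.

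Jin and Wang [7] pursue this goal with a primal-dual method. Shi et al. [13] reach it with $\mathcal O(\epsilon^{-4})$ stochastic gradients under mean-squared smoothness, and with $\mathcal O(\epsilon^{-3})$ from a nearly feasible start. Li et al. [8] use the same goal and the same kind of start for difference-of-convex regularizers. For stochastic constraints, Cui et al. [4] obtain $\mathcal O(\epsilon^{-6})$; see the review in [5]. Under uniform regularity of the constraints, Lu et al. [10] and Liu et al. [9] attain the exponent 3.

Zuo, Wang and Wang [15] propose the adaptive penalty method AdaSSP. They require the linear independence constraint qualification (LICQ) only at stationary points of the violation, and call this *local LICQ*. Their Theorem 2 gives an $\epsilon$-KKT point in $\tilde{\mathcal O}(\epsilon^{-4})$ iterations. It involves a margin, namely the smallest value of $\|\nabla c\,v\|$ away from the feasible set. The margin limits the admissible $\epsilon$ but does not enter the bound.

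The usual benchmarks for these results are the unconstrained lower bounds: $\Omega(\epsilon^{-2})$ for exact gradients, due to Carmon et al. [2], and $\Omega(\epsilon^{-3})$ under mean-squared smoothness, due to Arjevani et al. [1]. Yudin and Gasnikov [14] give lower bounds for nonlinear systems without an objective. These results leave open whether the extra factor $1/\epsilon$ paid for an infeasible start is a defect of penalty methods. We show that every method must pay it.

### 1.1 Contributions

All statements below concern Assumptions 1 and 2 (unit problem constants and mean-squared smoothness), small tolerances and unrestricted dimension.

- **Objective samples.** Theorem 1 gives the lower bound $\Omega(\bar r^2\gamma^{-1}\epsilon^{-3})$. For $\gamma=\epsilon$, the rate $\epsilon^{-3}$ is therefore possible only if $r^2=\mathcal O(\epsilon)$. The hard objective is bounded, but each small gain in feasibility undoes all progress on it, so an algorithm must solve about $\bar r^2/\gamma$ hard problems in succession. Knowing the constraint would avoid this. No dimension-independent number of constraint evaluations does.
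- **Constraint evaluations.** Theorem 2 gives $\Omega(\bar r^3\gamma^{-2}\epsilon^{-2})$ even for a known objective, and $\Omega(\bar r^4\gamma^{-3}\epsilon^{-3})$ for a noisy constraint. Here the objective forces a large multiplier, which magnifies tiny constraint gradients.
- **Local LICQ.** Theorem 3 gives $\Omega(\mu^{-1}\epsilon^{-3})$ for $\epsilon$-KKT points when the margin satisfies $\epsilon^J\le\mu\le1/16$ with $J$ fixed, even for a known constraint.
- **Upper bounds.** Theorem 4 matches the three bounds for deterministic constraints, without logarithmic factors.

**Table 1** Bounds for $\gamma=\epsilon$. The notions of solution are given in Definitions 1 and 2.

| Goal | Calls counted | Earlier upper bound | This paper |
|---|---|---|---|
| Stationary point, $r=1$ | objective | $\mathcal O(\epsilon^{-4})$ [13] | $\Theta(\epsilon^{-4})$ |
| Stationary point, $r=1$ | constraint | $\mathcal O(\epsilon^{-4})$ [13] | $\Theta(\epsilon^{-4})$ |
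| Stationary point, $r\le\sqrt\epsilon$ | constraint | $\mathcal O(\epsilon^{-3})$ [13] | $\Theta(\epsilon^{-5/2})$ |
| Stationary point, $r=1$ | noisy constraint | $\mathcal O(\epsilon^{-6})$ [4] | $\Omega(\epsilon^{-6})$ |
| KKT point, margin $\mu\in[\epsilon^J,1/16]$ | objective | $\tilde{\mathcal O}(\epsilon^{-4})$ if $\epsilon=\mathcal O(\mu)$ [15] | $\Theta(\mu^{-1}\epsilon^{-3})$ |

Our basic building block combines known ideas. Gated chains come from [2], and noise placed at the front of the chain comes from [1]. Hiding each block behind weakly biased signs is the device of Peng et al. [12]. We contribute the ways of joining chains and coupling them to a constraint. The upper bound combines a composite trust-region step, as in [3, 15], with the gradient estimator of [6, 11].

### 1.2 Notation and organization

Norms are Euclidean or spectral, and the columns of $\nabla c$ are the constraint gradients. The letter $C$ denotes absolute constants. A function is called *regular* if it and its gradient are both 1-Lipschitz.

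**Definition 1** A point $x$ is *$(\epsilon,\gamma)$-stationary* if some $\lambda$ with $\lambda_{\mathcal I}\ge0$ satisfies

$$
\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad \|\nabla c(x)v(x)\|\le\gamma. \tag{2}
$$

**Definition 2** ([15]) A point $x$ is an *$\epsilon$-KKT point* if $\|c_{\mathcal E}(x)\|+\|[c_{\mathcal I}(x)]_+\|\le\epsilon$ and the first inequality of (2) holds for some $\lambda$ with $\lambda_{\mathcal I}\ge0$ and with $\lambda_i=0$ whenever $i\in\mathcal I$ and $c_i(x)\le-\epsilon$.

Section 2 defines the hard functions, and Section 3 establishes their properties. Sections 4 and 5 prove the lower and upper bounds. Two proofs are deferred to the appendices.

## 2 The hard functions

Fix nonincreasing $C^\infty$ functions $A,B,\chi:\mathbb R\to[0,1]$ such that

- $A=1$ on $(-\infty,\frac14]$ and $A=0$ on $[\frac13,\infty)$;
- $B=1$ on $(-\infty,\frac18]$, $B=0$ on $[\frac25,\infty)$, and $B'\le-1$ on $[\frac14,\frac13]$;
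- $\chi=1$ on $(-\infty,3]$ and $\chi=0$ on $[4,\infty)$.

For $z,w\in\mathbb R^d$ let

$$
p(z,w)=\chi(\|z\|)\big(24-\|z\|^2+2\langle w,z\rangle\big).
$$

This is affine in $w$. If $\|w\|=1$, it equals $\chi(\|z\|)(25-\|z-w\|^2)\in[0,25]$.

The variable $y=(y_1,\dots,y_T)$ consists of blocks $y_i\in\mathbb R^d$. Block $i$ has a known *scale* $\ell_i>0$ and a hidden *key* $u_i\in\mathcal U:=\{\pm d^{-1/2}\}^d$. Put $a_0=1$ and

$$
z_i=y_i/\ell_i,\quad \rho_i=\|z_i-u_i\|,\quad a_i=A(\rho_i),\quad b_i=B(\rho_i),\quad p_i=p(z_i,u_i).
$$

We say that $y$ *hits* block $i$ if $\rho_i\le\frac12$. Otherwise the gates $a_i$ and $b_i$ vanish near $y$. We use three constructions.

**Chain.** Let $0<\delta\le\ell\le1$ and $\theta=\delta/\ell$, and take $S$ blocks of scale $\ell$. We call these *chain blocks*. A sample consists of vectors $\xi_1,\dots,\xi_S\in\mathcal U$. Each coordinate of $\xi_i$ independently agrees with that of $u_i$ with probability $(1+\theta)/2$, so $\mathbb E\xi_i=\theta u_i$. Define

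$$
\Phi(y;\xi)=-\delta\ell\sum_{i=1}^S a_{i-1}\pi_i,\qquad
\pi_i=p\Big(z_i,\ u_i+\big(\tfrac{\xi_i}{\theta}-u_i\big)\prod_{k=i}^S(1-a_k)\Big). \tag{3}
$$

Its mean is $\phi=-\delta\ell\sum_i a_{i-1}p_i$. If $\ell=\delta$, there is no noise.

**Extension.** Given a function $\Phi$ on $T$ blocks, append a block of scale $\ell_T/\delta$, set $\pi_{T+1}=p_{T+1}$, and form

$$
\Phi-\ell_T\,a_T\,\pi_{T+1}. \tag{4}
$$

**Concatenation.** Take $M$ copies $\Phi^1,\dots,\Phi^M$ of a function, each with its own blocks, keys and sample components. List the blocks copy by copy, and let $i_j$ be the last block of copy $j$. Set $\alpha_0=1$ and $\alpha_j=a_{i_j}$ for $1\le j\le N:=M-1$. Define

$$
w_j=\alpha_j\prod_{k=j+1}^{N}(1-\alpha_k),\qquad 0\le j\le N, \tag{5}
$$

$$
\mathcal M=\sum_{j=0}^{N}w_j\Phi^{j+1},\qquad \mathcal W=\sum_{j=1}^{N}b_{i_j}. \tag{6}
$$

In $\mathcal M$, finishing one copy switches it off and starts the next. The function $\mathcal W$ counts the switches. We call $y$ *transitional* if $\rho_{i_j}\in[\frac14,\frac13]$ for some $1\le j\le N$.

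A function is *sequential* if it has the form

$$
\Gamma_0+\sum_{k=1}^T a_{k-1}\Gamma_k\,\pi_k, \tag{7}
$$

where the $\Gamma_k$ are polynomials in the gates $a_i,b_i$ whose coefficients do not depend on keys or samples.

**Lemma 1** *A chain is sequential. Extension, passage to $\mathcal M$, and addition of multiples of the $b_i$ preserve this property.*

*Proof* Only the first block of copy $j+1$ in (6) needs attention. The gate of the preceding block is $\alpha_j$, which is a factor of $w_j$. □

## 3 Preliminaries

The initial point is $0$. For $r\in[0,1]$, let $\mathcal P(r)$ be the class of problems (1), of any dimension, that satisfy the following assumptions on $\mathbb R^n$.

**Assumption 1** *We have $f(0)-\inf f\le1$, $\|v(0)\|\le r$, $\|\nabla f\|\le1$ and $\|\nabla c\|\le1$, and $\nabla c$ is 1-Lipschitz.*

**Assumption 2** *The gradient $\nabla F(x;\xi)$ is unbiased with variance at most 1, and $\mathbb E\|\nabla F(x;\xi)-\nabla F(x';\xi)\|^2\le\|x-x'\|^2$.*

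Let $\xi^{(1)},\xi^{(2)},\dots$ be independent samples. An *objective call* chooses a point $x$ and a label $s$, and receives $F(x;\xi^{(s)})$ and $\nabla F(x;\xi^{(s)})$. Labels may be reused at any time. A *constraint call* receives $c(x)$ and $\nabla c(x)$. An algorithm is any measurable rule that chooses calls and an output from past answers and a random seed.

The first lemma shows that the weights (5) preserve smoothness however many terms there are.

**Lemma 2** *Let $\alpha_1,\dots,\alpha_N$ be the gates $a_i$ of distinct blocks of scale $\ell$, and define $w_j$ by (5). Suppose that $|g_j|\le H$, $\|\nabla g_j\|\le G$ and $\|\nabla^2g_j\|\le L$ for all $j$. Then $g=\sum_jw_jg_j$ satisfies*

$$
|g|\le H,\qquad\|\nabla g\|\le G+\frac{CH}{\ell},\qquad\|\nabla^2g\|\le L+\frac{CG}{\ell}+\frac{CH}{\ell^2}.
$$

*Proof* See Appendix A. □

We next need a way to exclude cancellation between $\nabla f$ and $\lambda\nabla c$. Let $D_i$ be the derivative in block $i$ along the unit vector $(u_i-z_i)/\rho_i$, with $D_i=0$ if $\rho_i=0$. Write $D\phi=(D_1\phi,\dots,D_T\phi)$, and call $\phi$ *monotone* if $D\phi\le0$ everywhere. For monotone $\phi$ and $\psi$,

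$$
\|\nabla(\phi+\psi)\|\ge\|D(\phi+\psi)\|\ge\max\{\|D\phi\|,\|D\psi\|\}. \tag{8}
$$

The functions $-a_i$ and $-b_i$ are monotone. So is $-p_i$, because moving toward $u_i$ decreases $\|z_i\|$ wherever $\chi'\neq0$. Moreover,

$$
D_ip_i=2\rho_i/\ell_i\quad\text{if }\|z_i\|\le3. \tag{9}
$$

A monotone function is *$\delta$-steep* if $\|D\phi(y)\|\ge\delta/2$ whenever $\max_i\|z_i\|\le3$ and $\rho_T>\frac14$.

To control distant points, let $Z=\{y:\|z_i\|\le2\text{ for all }i\}$, and let $\mathbf d(y)$ be the distance from $y$ to $Z$. Define

$$
R(y)=\int_0^{\mathbf d(y)}\min\{s,1\}\,ds,\qquad R_\delta(y)=\int_0^{\mathbf d(y)}\min\{s,\delta,[2-s]_+\}\,ds .
$$

These functions do not depend on the keys.

**Lemma 3** *For $\delta\in(0,1]$, both $R$ and $R_\delta$ are regular and monotone, and $0\le R_\delta\le2\delta$. If $\mathbf d\ge1$, then $R\ge\frac12$ and $\|DR\|\ge\frac13$. If $\delta\le\mathbf d\le1$, then $\|DR_\delta\|\ge\delta/3$.*

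*Proof* Let $\omega$ be either integrand and let $e=y-\operatorname{proj}_Z y$. The gradient is $\omega(\|e\|)e/\|e\|$, and it is zero on $Z$. It is 1-Lipschitz because $y\mapsto e$ is nonexpansive, $\omega$ is 1-Lipschitz and $\omega(0)=0$.

If $\|z_i\|\ge2$, the cosine of the angle between $z_i$ and $u_i-z_i$ is at most $-(\|z_i\|-1)/(\|z_i\|+1)\le-\frac13$. Hence $D_i\mathbf d\le-\|e_i\|/(3\mathbf d)$ outside $Z$, and the remaining claims follow. □

**Lemma 4** *The mean $\phi$ of the chain (3) is $\delta$-steep and takes values in $[-25\delta\ell S,0]$. For every sample,*

$$
|\Phi-\phi|\le C,\qquad\|\nabla\Phi\|\le C(1+\delta\sqrt S),\qquad\|\nabla^2\Phi\|\le C.
$$

*Proof* Each term $-a_{i-1}p_i$ is monotone and lies in $[-25,0]$. For steepness, take the first $i$ with $\rho_i>\frac14$. Then $a_{i-1}=1$, and (9) gives $D_i\phi\le-\delta/2$.

The terms with even $i$ involve disjoint blocks, as do those with odd $i$. Therefore $\|\nabla\phi\|\le C\delta\sqrt S$ and $\|\nabla^2\phi\|\le C\delta/\ell$. With the weights (5) built from $a_1,\dots,a_S$, we have

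$$
\Phi-\phi=-2\delta\ell\sum_{i=1}^S w_{i-1}\,\chi(\|z_i\|)\,\langle\xi_i/\theta-u_i,z_i\rangle .
$$

Since $\delta\ell/\theta=\ell^2$, Lemma 2 applies with $H=C\ell^2$, $G=C\ell$ and $L=C$. □

**Lemma 5** *Concatenate copies of a function that is bounded in absolute value by $H$, has a $\delta$-steep mean, and has a last block of scale $\ell$. Let $T=i_M$ and $C_A=2\|A'\|_\infty$.*

*(i) The function $-\mathcal W$ is monotone, and $\|D\mathcal W\|\ge1/\ell$ at transitional points.*

*(ii) Near a point $y$ that is not transitional, $\mathbb E\mathcal M$ equals the mean $\phi^j$ of one copy. If also $\max_i\|z_i\|\le3$ and $\rho_T>\frac14$, then $\|D\phi^j(y)\|\ge\delta/2$.*

*(iii) The function $\mathbb E\mathcal M-C_AH\mathcal W$ is monotone.*

*Proof* Part (i) follows from $B'\le-1$ on $[\frac14,\frac13]$.

In part (ii), each $\alpha_k$ is identically 0 or 1 near $y$. Let $j-1$ be the largest index with $\alpha_{j-1}=1$. Then $w_{j-1}=1$ near $y$. We have $\rho_{i_j}>\frac14$, by maximality if $j<M$ and by assumption if $j=M$. Steepness of $\phi^j$ gives the claim.

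For part (iii), the terms $w_jD_i\phi^{j+1}$ are nonpositive. The weights depend on block $i$ only if $i=i_k$ with $k<M$. By (15) in Appendix A, their derivatives then contribute at most $2HD_ia_i$. This is at most $C_AHD_ib_i$, because $|B'|\ge1$ on the support of $A'$. □

The gradient bound in Lemma 4 grows with the length of the chain. The next lemma removes this growth by using several scales.

**Lemma 6** *For each integer $J\ge1$ there is a constant $C_J$ with the following property. For $\delta\in(0,\frac12]$ and $\Delta\in[1,\delta^{-J}]$, there is a sequential function $\Phi$ with $\theta=\delta$, all scales at least 1, and a $\delta$-steep mean, such that*

$$
|\Phi|\le C_J\Delta,\qquad\|\nabla\Phi\|\le C_J,\qquad\|\nabla^2\Phi\|\le C_J.
$$

*It has at least $\Delta/\delta$ chain blocks and at most $C_J\Delta/\delta$ blocks in total.*

*Proof* Start from the chain with $\ell=1$ and $S=\lceil1/\delta\rceil$, and proceed in rounds. Implied constants may depend on the number of rounds. At the start of a round, the last block has scale $\ell\ge1$, the values are $\mathcal O(\ell)$, the first two derivatives are $\mathcal O(1)$, and the mean is $\delta$-steep. Lemma 4 gives this initially.

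First apply the extension (4). The added term is monotone, has values $\mathcal O(\ell)$, and has first two derivatives $\mathcal O(1)$. Steepness is inherited if $\rho_T>\frac14$. Otherwise $a_T=1$, and steepness follows from (9) in the new block. Let $H=\mathcal O(\ell)$ bound the extended function.

Next concatenate $M\le S$ copies and set

$$
\Phi^+=(\mathcal M-C_AH\mathcal W)-\ell\,\mathcal W .
$$

Its values are $\mathcal O(M\ell)$. Its first two derivatives are $\mathcal O(1)$, by Lemma 2 and the bounds $\|\nabla\mathcal W\|\le C\delta\sqrt M/\ell$ and $\|\nabla^2\mathcal W\|\le C\delta^2/\ell^2$.

By Lemma 5(i) and (iii), its mean is a sum of two monotone functions. At transitional points, (8) gives $\|D\,\mathbb E\Phi^+\|\ge\ell\|D\mathcal W\|\ge\delta$. At other points, steepness follows from Lemma 5(ii) and (8). Thus the next round can start with $\ell/\delta$ in place of $\ell$.

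Choose $0\le j<J$ with $\delta^{-j}\le\Delta\le\delta^{-j-1}$. Perform $j$ rounds with $M=S$ and one more with $M=\lceil\Delta\delta^j\rceil$. The result has values $\mathcal O(\Delta)$ and $MS^{j+1}\ge\Delta/\delta$ chain blocks. An extension at most doubles the number of blocks, which gives the last claim. □

Finally, each chain block costs about $\theta^{-2}$ calls, and exact evaluations of the gates do not reduce this cost.

**Lemma 7** *Let $\Phi$ be sequential on $T$ blocks, of which $T_0$ are chain blocks with the same parameter $\theta$. Draw the keys independently and uniformly from $\mathcal U$. Suppose that an algorithm makes at most $Q$ calls, each returning the value and gradient of either $\Phi(\cdot;\xi^{(s)})$ or a fixed polynomial in the gates. Suppose that fewer than $T_0/(10\theta^2)$ calls are of the first kind, and that*

$$
d\ge8\log\big(100(Q+1)T^2\big).
$$

*Then, with probability at least $0.99$, neither a query point nor the output hits block $T$.*

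*Proof* See Appendix B. □

Adding a known function to an oracle does not affect Lemma 7, since the algorithm could add it itself.

## 4 Complexity lower bounds

In each proof we draw the keys at random and choose $d$ as in Lemma 7. Averaging then gives fixed keys for which the stated probability bound holds. Recall that $\bar r=\max\{r,\sqrt\gamma\}$.

### 4.1 Objective samples

**Theorem 1** *There is an absolute constant $\kappa>0$ with the following property. Let $\epsilon,\gamma\in(0,\kappa]$, $r\in[0,1]$ and $Q\ge1$. Consider an algorithm that makes at most $Q$ constraint calls and at most*

$$
\kappa\,\bar r^{\,2}\gamma^{-1}\epsilon^{-3}
$$

*objective calls. On some problem in $\mathcal P(r)$, with probability at least $0.99$, neither its query points nor its output are $(\epsilon,\gamma)$-stationary.*

*The problem has one inequality constraint and has a KKT point. Every $F(\cdot;\xi)$ is regular and satisfies $|F|\le\frac12$. The dimension is $\mathcal O\big(\bar r^2\gamma^{-1}\epsilon^{-1}\log(Q/(\gamma\epsilon))\big)$.*

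*Proof* Concatenate $M$ copies of the chain with $\ell=1$ and $S=\lceil1/\delta\rceil$, so that $T=MS$. Define

$$
F=\frac{\mathcal M}{K},\qquad c=\frac1K\Big(r-\frac{r}{2M}\mathcal W-2b_T+R\Big), \tag{10}
$$

with the constraint $c\le0$. By Lemmas 2–4 there is an absolute constant $K\ge1$, independent of $M$ and $\delta$, for which $F$ and $c$ are regular and $|F|\le\frac12$. Fix this $K$ and put

$$
\delta=3K\epsilon,\qquad M=\max\Big\{1,\Big\lfloor\frac{r^2}{6K^2\gamma}\Big\rfloor\Big\}.
$$

Since $c(0)=r/K$, the problem lies in $\mathcal P(r)$. At $y=(u_1,\dots,u_T)$ we have $c<0$ and $\nabla f=0$, so this is a KKT point.

Let $y$ be a point that does not hit block $T$. The function $c$ is monotone and $Kc(y)\ge r/2+R(y)$. We show that $y$ violates (2).

*Case (i): $\mathbf d(y)\ge1$.* Lemma 3 and (8) give $c\|\nabla c\|\ge1/(6K^2)>\gamma$.

*Case (ii): $y$ is transitional.* Then $M\ge2$, and Lemma 5(i) gives $c\|\nabla c\|\ge r^2/(4MK^2)>\gamma$.

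*Case (iii): neither holds.* Then $\max_i\|z_i\|\le3$. For every $\lambda\ge0$ the function $\lambda c$ is monotone. Lemma 5(ii) and (8) give $\|\nabla f+\lambda\nabla c\|\ge\delta/(2K)>\epsilon$.

Hence every $(\epsilon,\gamma)$-stationary point hits block $T$. Apart from the known term $R/K$, the constraint is a polynomial in the gates. Lemma 7 therefore applies to any number of objective calls below

$$
\frac{MS}{10\delta^2}\ge\frac{\bar r^2}{120K^2\gamma\,\delta^3}.
$$

A sufficiently small $\kappa$ completes the proof. □

**Remark 1** Moving $R/K$ from $c$ to $F$ in (10) makes the constraint, instead of the objective, globally bounded. The lower bound is unchanged. Transitional points are excluded as before. At other points with $\mathbf d\ge1$, the Lagrangian gradient has norm at least $1/(3K)$.

### 4.2 Constraint evaluations

**Theorem 2** *There is an absolute constant $\kappa>0$ with the following property. Let $\epsilon,\gamma\in(0,\kappa]$ and $r\in[0,1]$. Consider an algorithm that knows $f$ and makes either*

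*(i) at most $\kappa\,\bar r^{\,3}\gamma^{-2}\epsilon^{-2}$ constraint calls, or*

*(ii) at most $\kappa\,\bar r^{\,4}\gamma^{-3}\epsilon^{-3}$ calls for the value and gradient of a sampled constraint $\mathsf C(\cdot;\xi)$, where $c=\mathbb E\,\mathsf C(\cdot;\xi)$.*

*On some problem in $\mathcal P(r)$, with probability at least $0.98$, neither its query points nor its output are $(\epsilon,\gamma)$-stationary.*

*The problem has a KKT point and a single constraint, which may be read as an equality or as an inequality. The function $c$, and in (ii) every $\mathsf C(\cdot;\xi)$, is regular and bounded in absolute value by 1.*

*Proof* Let $0<\delta\le\hat r\le1$ and $\iota\in\{0,2\}$, to be chosen below. Take $\ell=\delta$ in case (i) and $\ell=1$ in case (ii), and let $S=\lfloor\hat r/(\delta\ell)\rfloor$. Let $\Psi=\Phi+R_\delta$, where $\Phi$ is the chain (3). Its mean $\psi$ is monotone and takes values in $[-25\hat r,2\hat r]$. Let $\tilde\Psi$ be an independent copy in a variable $\tilde y$.

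With $x=(t,y,\tilde y)$ and $g(t)=1-\cos2t+\sin2t$, define

$$
\begin{aligned}
f(x)&=\tfrac12\big(\sin t+R(y)+R(\tilde y)\big),\\
\mathsf C(x;\xi)&=\tfrac1K\big(30\hat r(\iota+g(t))+\Psi(y;\xi)-\tilde\Psi(\tilde y;\xi)-150\hat r\,b_S(y)\big).
\end{aligned}
$$

In case (i), $\mathsf C=c$. Since $\delta^2S\le1$, Lemmas 3 and 4 give an absolute constant $K\ge60$ for which $\mathsf C$ is regular and $|\mathsf C|\le1$. Now put

$$
\hat r=\max\{r,K\sqrt\gamma\},\qquad \delta=\frac{3000K^2\epsilon\gamma}{\hat r},\qquad
\iota=\begin{cases}2,&r\ge K\sqrt\gamma,\\0,&\text{otherwise.}\end{cases}
$$

For small $\kappa$ we have $\delta\le3000\epsilon\hat r\le\hat r\le1$. Also $c(0)=30\iota\hat r/K\in[0,r]$, so the problem lies in $\mathcal P(r)$.

To find a KKT point, fix $t=-\pi/2$ and $\tilde y=0$, and move $y$ along the segment from $0$ to $(\ell u_i)_i$. On this segment $\nabla f=0$ and $c$ changes sign.

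Suppose that $(x,\lambda)$ satisfies (2), with $\lambda$ of either sign, and that neither $y$ nor $\tilde y$ hits its last block. We first show that $|\lambda|$ is large. If $|\cos t|\le\frac14$, then $g\ge1$ and $g'\le-\frac34$. This gives $c\ge3\hat r/K$ and $|\partial_tc|\ge22\hat r/K$, contradicting the second inequality of (2). Thus $|\cos t|>\frac14$, and the first inequality yields

$$
|\lambda|\,|\partial_tc|\ge\tfrac18-\epsilon\ge\tfrac1{10}.
$$

If $\iota=2$, then $g\ge-\frac12$ gives $c\ge\hat r/K$, so $|\partial_tc|\le K\gamma/\hat r$ by (2). If $\iota=0$, then $|g'|\le3$ gives $|\partial_tc|\le90\hat r/K=90K\gamma/\hat r$. In both cases

$$
|\lambda|\ge\frac{\hat r}{900K\gamma}. \tag{11}
$$

Suppose that $\lambda>0$. The $y$-component of the Lagrangian gradient is the gradient of $\frac12R+\frac\lambda K\psi$, a sum of monotone functions. If $\mathbf d(y)\ge1$, its norm is at least $\frac16>\epsilon$. Otherwise $\|D\psi\|\ge\delta/3$, by Lemma 4 when $\mathbf d(y)\le\ell$ and by Lemma 3 when $\ell<\mathbf d(y)<1$. The norm is then at least $\lambda\delta/(3K)>\epsilon$ by (11). If $\lambda<0$, the same contradiction arises in $\tilde y$.

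So every $(\epsilon,\gamma)$-stationary point hits the last block of one of the two chains. Apply Lemma 7 to each chain, treating the keys and samples of the other as part of the seed. It covers any number of calls below

$$
\frac{S}{10\theta^2}\ge\frac{\hat r\ell}{20\delta^3}.
$$

Substituting $\ell=\delta$ or $\ell=1$ and using $\hat r\ge\bar r$ proves both claims. □

**Remark 2** Both cases in the proof of [15, Theorem 1] produce an $(\epsilon,\mathcal O(\epsilon))$-stationary iterate within $\tilde{\mathcal O}(\epsilon^{-4})$ iterations; see (30), (31) and (40) there. Each iteration makes $\mathcal O(1)$ calls of each kind. By Theorems 1 and 2 and Remark 1, both counts are optimal for this guarantee up to logarithms. The *statement* of [15, Theorem 1] is weaker, since it drops the Lagrangian condition at infeasible points. Our lower bounds do not apply to that weaker goal.

### 4.3 KKT points under local LICQ

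In [15], feasibility is derived from local LICQ through relations (41) and (42) of that paper. These say that $\|\nabla c\,v\|$ is at least a constant times $\|v\|$ near the feasible set, and at least a margin elsewhere. We state this with a fixed constant.

**Assumption 3 (Margin $\mu$)** *For all $x$, $\ \|\nabla c(x)v(x)\|\ge\min\{\mu,\frac12\|v(x)\|\}$.*

**Theorem 3** *For each integer $J\ge1$ there is $\kappa_J>0$ with the following property. Let $\epsilon\in(0,\kappa_J]$ and $\epsilon^J\le\mu\le\frac1{16}$. Consider an algorithm that knows $c$ and makes at most*

$$
\kappa_J\,\mu^{-1}\epsilon^{-3}
$$

*objective calls. On some problem in $\mathcal P(1)$ satisfying Assumption 3, with probability at least $0.99$, neither its query points nor its output are $\epsilon$-KKT points.*

*Every $F(\cdot;\xi)$ is regular. There is one equality constraint, whose gradient never vanishes and has norm $\frac12$ within distance 1 of the feasible set.*

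*Proof* Let $x=(t,y)$ and $t_*=1/(8\mu)\ge2$. Define

$$
c(x)=\frac12\int_0^{t_*-t}\max\big\{\min\{1,2-|s|\},\,4\mu\big\}\,ds .
$$

This function is regular, and $0<c(0)\le\frac34+2\mu t_*=1$. If $|t-t_*|\le1$, then $\|\nabla c\|=\frac12$. If $|t-t_*|\ge1$, then $|c|\ge\frac12$ and $\|\nabla c\|\ge2\mu$. Thus Assumption 3 holds.

Take $\Phi$ from Lemma 6 with $\Delta=1/\mu$ and with $2J$ in place of $J$. Put $H=C_{2J}/\mu$ and

$$
F(x;\xi)=\frac1K\Big(\big(1-A(t/t_*)\big)\big(H+\Phi(y;\xi)\big)+R(y)\Big).
$$

We have $F\ge0=F(0;\xi)$. Since $H/t_*=8C_{2J}$, some $K$ depending only on $J$ makes $F$ regular. Set $\delta=3K\epsilon$. For small $\kappa_J$ we have $\delta\le\frac12$ and $\delta^2\le\epsilon$, so $\Delta\le\delta^{-2J}$, as Lemma 6 requires.

At an $\epsilon$-KKT point, $|t-t_*|<1$ and hence $A(t/t_*)=0$. The $y$-component of the Lagrangian gradient is then $\nabla(\phi+R)/K$, where $\phi=\mathbb E\Phi$. If $y$ does not hit the last block, steepness, Lemma 3 and (8) bound its norm below by $\min\{\frac\delta2,\frac13\}/K>\epsilon$. Lemma 7, with $T_0\ge1/(\mu\delta)$ and $\theta=\delta$, completes the proof. □

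**Remark 3** This problem satisfies the local LICQ of [15] with $\nu=\frac12$, and the margin $\hat\epsilon$ defined there is at least $\mu$. Also $|c|\le2$ on the slab $|t-t_*|\le5t_*$, which contains the start and the feasible set. The lower bound holds whether or not an algorithm stays in this slab.

Theorem 2 of [15] applies when $\epsilon<2\hat\epsilon/\nu$, which allows $\mu=\epsilon$. So no margin-independent bound on that range has an exponent below 4. Taking $\mu=\epsilon^a$ with $a>1$ gives the lower bound $\Omega(\epsilon^{-3-a})$. So the $\tilde{\mathcal O}(\epsilon^{-4})$ bound cannot be extended to $\epsilon\le\hat\epsilon^{\,b}$ for any fixed $b\in(0,1)$.

## 5 Matching upper bounds

Let $\Pi w=(w_{\mathcal E},[w_{\mathcal I}]_+)$, so that $v=\Pi c$. For $\epsilon,\gamma\in(0,1]$ put

$$
V=\tfrac12\|v\|^2,\qquad\beta=2/\gamma,\qquad P=f+\beta V.
$$

If $\|\nabla P(x)\|\le\epsilon$, then $\beta\|\nabla c(x)v(x)\|\le2$. Hence $x$ satisfies (2) with $\lambda=\beta v(x)$. The method below takes short steps on $P$, but updates its objective gradient estimate only once every $h$ steps.

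**Algorithm 1**

**Input:** a point $x^0$, a number $V_0\in[0,\inf V]$, and a positive integer $\Delta\ge f(x^0)-\inf f+\beta(V(x^0)-V_0)$.

Set $q=\lceil108/\epsilon\rceil$, $h=\lceil\sqrt{\beta(\Delta+\beta V_0)}\,\rceil$, $\eta=1/(hq)$ and $N=\Delta hq^2$.

**For** $k=0,\dots,N-1$ **do**

1. If $hq$ divides $k$, let $g^k$ be the average of $\nabla F(x^k;\xi)$ over $q^2$ fresh samples.
2. If $h$ divides $k$ but $hq$ does not, let $g^k$ be $g^{k-h}$ plus the average of $\nabla F(x^k;\xi)-\nabla F(x^{k-h};\xi)$ over $q$ fresh samples.
3. If $h$ does not divide $k$, let $g^k=g^{k-1}$.
4. Set $x^{k+1}=x^k+s^k$, where $s^k$ minimizes, over $\|s\|\le\eta$, the convex function
$$
m_k(s)=\langle g^k,s\rangle+\tfrac\beta2\big\|\Pi\big(c(x^k)+\nabla c(x^k)^{\mathrm T}s\big)\big\|^2 .
$$

**Output:** a point $\hat x$ drawn uniformly from $x^1,\dots,x^N$.

**Lemma 8** *Under Assumptions 1 and 2, Algorithm 1 makes at most $3\Delta q^3$ objective calls and $\Delta hq^2$ constraint calls. With probability at least $\frac34$, $\|\nabla P(\hat x)\|\le\epsilon$.*

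*Proof* There are $\Delta q$ periods of $hq$ iterations, each with at most $3q^2$ objective calls.

Let $e^k=g^k-\nabla f(x^k)$. Step 1 has mean-squared error at most $q^{-2}$. Each of the fewer than $q$ corrections in a period is conditionally unbiased and adds at most $(h\eta)^2/q=q^{-3}$. Between updates, $\nabla f$ changes by at most $h\eta=1/q$. Hence $\mathbb E\|e^k\|\le3/q$.

Put $\Lambda_k=1+\beta(\|v(x^k)\|+\eta)$. The linearization error of $c$ is at most $\eta^2/2$, and $\|v(x^{k+1})\|\le\|v(x^k)\|+\eta$. The function $\frac12\|\Pi w\|^2$ is convex, and its gradient $\Pi w$ is nonexpansive. These facts give

$$
\begin{aligned}
P(x^{k+1})-P(x^k)&\le m_k(s^k)-m_k(0)+\eta\|e^k\|+\tfrac12\Lambda_k\eta^2,\\
\|\nabla P(x^{k+1})-\nabla m_k(s^k)\|&\le\|e^k\|+\tfrac32\Lambda_k\eta .
\end{aligned}\tag{12}
$$

Convexity and optimality on the ball give $m_k(0)-m_k(s^k)\ge-\langle\nabla m_k(s^k),s^k\rangle=\eta\|\nabla m_k(s^k)\|$. Together with (12), this yields

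$$
\eta\|\nabla P(x^{k+1})\|\le P(x^k)-P(x^{k+1})+2\eta\|e^k\|+2\Lambda_k\eta^2. \tag{13}
$$

Let $U_k=\mathbb EP(x^k)-\inf f-\beta V_0\ge0$, so that $U_0\le\Delta$. If $U_k\le32\Delta$, then

$$
\beta\,\mathbb E\|v(x^k)\|\le\sqrt{2\beta(U_k+\beta V_0)}\le8h.
$$

Since $\beta\eta\le h$, it follows that $\mathbb E\Lambda_k\le10h$. Then (13) gives

$$
\eta\,\mathbb E\|\nabla P(x^{k+1})\|\le U_k-U_{k+1}+26\eta/q. \tag{14}
$$

As $N\eta/q=\Delta$, induction shows that $U_k\le27\Delta$ for all $k\le N$. Summing (14) gives $\mathbb E\|\nabla P(\hat x)\|\le27/q\le\epsilon/4$. Markov's inequality finishes the proof. □

**Theorem 4** *Let $\epsilon,\gamma\in(0,1]$. On $\mathcal P(r)$, each of the following can be achieved with probability at least $\frac34$.*

*(i) An $(\epsilon,\gamma)$-stationary point is found with $\mathcal O(\bar r^2\gamma^{-1}\epsilon^{-3})$ objective calls and $\mathcal O(\bar r^3\gamma^{-2}\epsilon^{-2})$ constraint calls.*

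*(ii) If $\sup f-\inf f\le1$ and $c$ is known, such a point is found with $\mathcal O(\epsilon^{-3})$ objective calls. Computations involving only $c$ are not charged.*

*(iii) If Assumption 3 holds with a known $\mu\in(0,\frac12]$, an $\epsilon$-KKT point is found with $\mathcal O(\mu^{-1}\epsilon^{-3})$ objective calls and a number of constraint calls polynomial in $1/\mu$ and $1/\epsilon$.*

*Proof* For (i), apply Lemma 8 with $x^0=0$, $V_0=0$ and $\Delta=\lceil1+r^2/\gamma\rceil$.

For (ii), take $V_0=\inf V$, a point $x^0$ with $V(x^0)\le V_0+\gamma$, and $\Delta=3$.

For (iii), set $\gamma=\frac14\min\{\mu,\epsilon\}$. First iterate $x^+=x-\frac12\nabla V(x)$ from $0$. If $\|v(x)\|\le1$, then $\|\nabla V(x')-\nabla V(x)\|\le2\|x'-x\|$ for all $x'$, and Assumption 3 gives $\|\nabla V(x)\|\ge\mu\|v(x)\|$. Therefore

$$
\|v(x)\|\big(\|v(x)\|-\|v(x^+)\|\big)\ge V(x)-V(x^+)\ge\tfrac14\|\nabla V(x)\|^2\ge\tfrac\mu2\|v(x)\|\,\|x^+-x\|.
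$$

So $V$ contracts by a factor of at most $1-\mu^2/2$ per step, and the whole path has length at most $2/\mu$. Stop at a point $x^0$ with $\|v(x^0)\|^2\le\gamma$. This phase makes no objective calls.

Since $f$ is 1-Lipschitz, Lemma 8 applies from $x^0$ with $V_0=0$ and $\Delta=\lceil2+2/\mu\rceil$. On success, $\|\nabla c(\hat x)v(\hat x)\|\le\gamma<\mu$, so Assumption 3 gives $\|v(\hat x)\|\le\epsilon/2$. The multiplier $\beta v(\hat x)$ satisfies the sign and complementarity conditions of Definition 2. □

## 6 Conclusions

For mean-squared smooth objectives with unit problem constants, we have determined the dimension-independent number of objective samples and constraint evaluations needed for $(\epsilon,\gamma)$-stationarity, for every initial violation $r\le1$. For $r=1$ and $\gamma=\epsilon$, both numbers are of order $\epsilon^{-4}$. Under local LICQ with a margin that is at least polynomial in $\epsilon$, the sample exponent can be lowered to 3, but only at the price of a factor inversely proportional to the margin.

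The hard problems have growing dimension, and those in Theorems 1 and 3 occupy regions of growing diameter. We make no claim for fixed dimension or bounded diameter. For noisy constraints we have proved only a lower bound. At $r=1$ and $\gamma=\epsilon$, its exponent agrees with the upper bound in [4].

## Appendix A: Proof of Lemma 2

*Proof* Let $X_0=1$, and let $X_1,\dots,X_N$ be independent Bernoulli variables with means $\alpha_j$. Then $w_j$ is the probability that $j$ is the largest index with $X_j=1$. In particular, $w_j\ge0$ and $\sum_jw_j=1$.

For $1\le i<j$, put

$$
q_i=\prod_{k>i}(1-\alpha_k),\qquad q_{ij}=\prod_{k>i,\ k\ne j}(1-\alpha_k).
$$

The weights are affine in each $\alpha_i$. Differentiating (5) gives

$$
\sum_k\Big|\frac{\partial w_k}{\partial\alpha_i}\Big|=2q_i,\qquad
\sum_k\Big|\frac{\partial^2w_k}{\partial\alpha_i\partial\alpha_j}\Big|=2q_{ij}. \tag{15}
$$

We have $\sum_i\alpha_iq_i\le1$. Also $\sum_{i<j}\alpha_i\alpha_jq_{ij}\le1$, because each summand is the probability that $i$ and $j$ are the two largest successful indices.

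Fix a unit direction, and let primes denote derivatives along it. Let $e_i$ be the norm of its component in the block of $\alpha_i$, so that $\sum_ie_i^2\le1$. Along the whole line, $|\alpha_i''|\le Ce_i^2/\ell^2$. Since $\alpha_i\ge0$, this implies $|\alpha_i'|\le C\sqrt{\alpha_i}\,e_i/\ell$. By (15) and the Cauchy–Schwarz inequality,

$$
\sum_k|w_k'|\le\frac C\ell\sum_ie_i\sqrt{\alpha_iq_i}\le\frac C\ell,
$$

$$
\sum_k|w_k''|\le\frac C{\ell^2}\Big(\sum_ie_i^2+\sum_{i<j}e_ie_j\sqrt{\alpha_i\alpha_jq_{ij}}\Big)\le\frac{2C}{\ell^2}.
$$

The product rule for $\sum_kw_kg_k$ now gives the three bounds. □

## Appendix B: Proof of Lemma 7

*Proof* If $\|z-u\|\le\frac12$ and $\|u\|=1$, then $\langle z/\|z\|,u\rangle\ge\sqrt3/2$. For fixed $z$ and uniform $u\in\mathcal U$, Hoeffding's inequality therefore gives

$$
\mathbb P\big(\|z-u\|\le\tfrac12\big)\le e^{-3d/8}. \tag{16}
$$

Regard the output as one more query point. Let $\tau_0=1$. For $i\ge1$, let $\tau_i$ be the index of the first query that hits a block numbered $i$ or higher, with $\tau_i=\infty$ if there is none. Let $N_i$ count the calls to $\Phi$ with index in $[\tau_{i-1},\tau_i)$. These intervals are disjoint. Put

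$$
k=\lfloor1/(10\theta^2)\rfloor,\qquad E_i=\{\tau_i<\infty,\ N_i\le k\}.
$$

There are fewer than $(k+1)T_0$ calls to $\Phi$. So if block $T$ is hit, then $E_i$ occurs for some chain block $i$.

Fix a chain block $i$. Let $\Omega$ consist of the seed, the keys of the blocks before $i$, and all sample components of those blocks. Simulate the algorithm by answering its calls with

$$
a_j=b_j=0\quad(j\ge i),\qquad\pi_i=p(z_i,\xi_i^{(s)}/\theta).
$$

By (3) and (7), these answers are correct at every point that hits no block numbered $i$ or higher. They depend only on $\Omega$, except that a call to $\Phi$ that hits block $i-1$ also reads $\xi_i^{(s)}$. For $i=1$, every call to $\Phi$ does so. Stop the simulation just before it would read a $(k+1)$st distinct such vector, keeping the query point already chosen.

On $E_i$, the simulated and actual query points agree up to and including index $\tau_i$. Indeed, every earlier call that reads a vector $\xi_i^{(s)}$ is counted in $N_i$. Thus $E_i$ implies that a simulated query hits a block numbered $i$ or higher.

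Let $\zeta_1,\dots,\zeta_k$ be the distinct vectors read, padded with unused ones if necessary. Each new label is determined by $\Omega$ and the vectors already read. So, given $\Omega$ and all keys, the $\zeta_j$ are independent copies of $\xi_i$. Every simulated query point is a function of $(\Omega,\zeta)$.

For $j>i$, the key $u_j$ is independent of $(\Omega,\zeta)$. By (16), a given simulated query hits block $j$ with probability at most $e^{-3d/8}$.

For $j=i$, compare with the law under which $\zeta$ is uniform on $\mathcal U^k$ and independent of $\Omega$ and the keys. Under that law (16) applies. The likelihood ratio is a product of $kd$ factors $1\pm\theta$, and its second moment under that law is $(1+\theta^2)^{kd}\le e^{d/10}$. By the Cauchy–Schwarz inequality, the true probability of a hit is at most

$$
e^{d/20}\,e^{-3d/16}\le e^{-d/8}.
$$

A union bound over $i$, $j$ and the $Q+1$ query points shows that block $T$ is hit with probability at most $(Q+1)T^2e^{-d/8}\le0.01$. □
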